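\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sdk}{\mathcal S_{d,k}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\title{Regression on Fixed-Cardinality Subsets with Few Active Items:\\
Minimax Risk and a Sharp Sampling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A real-valued response is observed with sub-Gaussian noise on $n$ uniformly
sampled $k$-subsets of $d$ items, $k\le d/2$, and depends on at most
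$q\le d/4$ of the items. We show that the cost of learning it is governed by
the probability $\pi$ of the rarest configuration of the active items and by
the number $\ell=\log d/\log\{d/(k-\min(q,k)+1)\}$. Without noise, a small
fixed relative error requires of order $1/\pi$ observations if the active
items are known, and of order $\ell/\pi$ if they are not. Not knowing them
therefore costs only a constant factor when $k\le d^{1-\eta}$ for a fixed
$\eta>0$. The upper bound is an oracle inequality that holds for every
response, with no boundedness or minimum-signal assumption. When $q$ and $d/k$
are both $d^{o(1)}$, the transition is sharp and occurs at $n=q\log d/H(\pi)$,
where $H$ is the binary entropy. We also determine the minimax risk under
Johnson--Sobolev smoothness of order $s$, at every signal-to-noise ratio, up to
factors in the risk and in the sample size that depend only on $s$. Here the
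mean response is treated as unknown, and we assume $n\ge(\log d)^2$ when $s>0$
and the active items are unknown. This addresses a question of Biau (2026a).

\smallskip
\noindent\textbf{Keywords.}
Active-item sparsity; fixed-cardinality subsets; juntas; minimax estimation;
oracle inequality; phase transition; rare configurations; variable selection.
\end{abstract}

\section{Introduction}

A laboratory tests random mixtures of $100$ compounds taken from a library of
$1{,}000$. At most three compounds affect the outcome, but neither their
identities nor the form of their interaction is known. The response may consist
of a single large effect that appears only when all three are present, which
happens in about one mixture in a thousand. The experiment must be long enough
to meet this configuration. It must also distinguish among more than $10^8$
candidate triples, and it must average out the noise. We ask how these three
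requirements combine.

Let $\Sdk$ be the family of $k$-subsets of $[d]=\{1,\ldots,d\}$, and let $\nu$
be the uniform law on $\Sdk$. The data are independent pairs
\[
  S_i\sim\nu,\qquad Y_i=f(S_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\]
with sub-Gaussian noise of variance proxy $\sigma^2$, and the loss is the
squared $L^2(\nu)$-distance. The response is a \emph{$q$-junta} if $f(S)$
depends only on $S\cap J$ for some set $J$ of $q$ items, called its support.
Passing to complements, we may assume $k\le d/2$. We also assume $q\le d/4$.

\citet{BiauA} introduced this model and computed the dimensions of its
interaction spaces. He proved a lower bound of order $\sigma^2q\log(ed/q)/n$,
truncated at the signal budget, for the cost of an unknown support, and gave no
upper bound for that case. For a known support, his upper bound involves a
maximal leverage that rare configurations can make very large. The risk of
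juntas, with known or unknown support, is one of the two central questions left
open in that paper.

\paragraph{Rare configurations and the sampling threshold.}
Put
\begin{equation}\label{eq:parameters}
  r=\min(q,k),\qquad
  \pi=\frac{\binom kr}{\binom dr},\qquad
  \ell=\frac{\log d}{\log\{d/(k-r+1)\}},\qquad
  L=\log\binom dq,
\end{equation}
and let $p=\sum_{j=1}^r\binom qj$. The rarest configuration of $q$ given items
has probability $\pi$, so it occurs $n\pi$ times on average. Our first result
is that $n\pi\ge C\ell$ suffices for an estimator to satisfy, for every
function $f$,
\[
  \E\|\widehat f-f\|^2\le
  C\Big\{\min_{g\text{ a $q$-junta}}\|f-g\|^2
  +\frac{\sigma^2(p+L)}n+e^{-cn\pi}\|f\|^2\Big\}.
\]
The constants are universal, and the estimator uses neither $\sigma^2$ nor any
bound on $f$. Conversely, if $n\pi\le c\ell$, no estimator attains a small
relative error on all $q$-juntas, even without noise.

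A union bound over supports would ask for $n\pi$ of order $L$. In the example
above, $L\approx19$ while $\ell\approx3$. In general, $\ell\le1/\eta$ whenever
$k\le d^{1-\eta}$, however large $q$ and $d$ are. The reason is that an
occurrence of a rare configuration is very informative about which items
produce it. We show that this holds uniformly over all real-valued responses.

When $q$ and $d/k$ are both $d^{o(1)}$, we locate the transition at
\[
  n_0=\frac{q\log d}{H(\pi)},\qquad H(z)=-z\log z-(1-z)\log(1-z).
\]
The oracle inequality holds above $(1+\eta)n_0$, with constants depending on
$\eta$. Below $(1-\eta)n_0$, the noiseless minimax relative error is at least
$1/2-o(1)$. The number $n_0$ is the counting bound for identifying a single
conjunction of $q$ items. Thus, in this regime, all real-valued $q$-juntas
become stably learnable at the same sample size as conjunctions.

\paragraph{Minimax risk under smoothness.}
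Below the threshold, Johnson--Sobolev smoothness still allows low-order
interactions to be estimated. Theorem~\ref{thm:minimax} writes the minimax risk
as the sum of an explicit noise term and an explicit design term, up to factors
in the risk and in $n$ that depend only on the smoothness order $s$. An unknown
support changes the answer in two ways: it adds $L$ to the dimension in the
noise term, and it multiplies the sampling threshold by $\ell$.

\paragraph{Contributions and scope.}
The main tool is an entropy bound on the probability that a function of the
wrong items nearly fits the response (Proposition~\ref{prop:entropy}). The
estimators take $q$ as an input and search over all supports. For an unknown
support and $s>0$, the upper bound of Theorem~\ref{thm:minimax} assumes
$n\ge(\log d)^2$. Our classes allow an unknown mean. All results for an unknown
support also hold for the centered class of \citet{BiauA}, but the design lower
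bound for a known support is proved only without centering.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model}
sets up the model. Section~\ref{sec:selection} presents the oracle inequality,
Section~\ref{sec:minimax} the minimax results, and Section~\ref{sec:discussion}
some open questions. Proofs are in the Supplementary Material.

\section{Related work}\label{sec:related}

\paragraph{Regression on slices and cubes.}
From \citet{BiauA} we use the harmonic structure of juntas, the two Gaussian
lower bounds, and the rank-deficiency argument. \citet{BiauB} treats unknown
relevant coordinates on the cube by sample splitting, and we borrow the term
\emph{resolvable degree} from that paper. \citet{Weinberger} shows that
concentration on rare inputs can delay the parametric rate for a known space of
polynomials on the cube. \citet{PWX} give a variational formula for the minimax
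risk over an ellipsoid under a general random design. It applies to a known
support, for which Theorem~\ref{thm:minimax} is an explicit evaluation, but not
to a union over supports.

\paragraph{Variable selection and hold-out.}
Selecting an estimator on a validation sample is classical \citep{GKKW}, and
the additive cost $q\log(d/q)/n$ is familiar in sparse nonparametric regression
\citep{YangTokdar}; see \citet{CommingesDalalyan} for support recovery. The
usual hold-out bounds scale with $\|f\|_\infty^2$, which can equal
$\|f\|^2/\pi$ here. Small-ball arguments \citep{Mendelson} avoid boundedness,
but the small-ball probability of a junta can be as low as $\pi$. Both
approaches therefore need $n\pi$ to be at least of order $L$. For Boolean
juntas, see \citet{AlmuallimDietterich} on learning to a given absolute error
and \citet{BshoutyCosta} on exact learning from queries.

\paragraph{Screening and group testing.}
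The information theory of support recovery is the closest source of ideas
\citep{Malyutov,AtiaSaligrama,ScarlettCevher,AJS}. There, wrong supports are
grouped by the number $t$ of missed items, and each group is controlled by a
conditional mutual information. We use this grouping and the counting converse
from that literature. Its thresholds concern a given response model or a given
prior on its parameters. We need a bound that is uniform over all real-valued
responses, whose items may have arbitrarily small effects, and that controls a
squared error when the support cannot be recovered. We obtain it by combining
an entropy bound with the level-set argument behind Cheeger's inequality
\citep{LawlerSokal}.

\section{Model and cell geometry}\label{sec:model}

\subsection{Statistical experiment and risk}

Throughout, $1\le k\le d/2$, $1\le q\le d/4$, $N=\binom dk$, and logarithms are
natural. We write $\|\cdot\|$ for the norm of $L^2(\nu)$ and
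$\|h\|_n^2=n^{-1}\sum_ih(S_i)^2$. The noise variables are i.i.d., independent
of the design, and satisfy $\E e^{z\varepsilon}\le e^{\sigma^2z^2/2}$ for all
real $z$. The minimax risk of a class $\cF$ is
\[
  R_n^\star(\cF)=\inf_{\widehat f}\ \sup\ \E\|\widehat f-f\|^2,
\]
where the supremum is over $f\in\cF$ and all such noise laws. The letters $c,C$
denote positive constants that may change from line to line.

Let $h_T(S)=\one_{\{T\subseteq S\}}$, and let $U_D$ be the span of the $h_T$
with $|T|\le D$. Let $P_j$ be the projector onto $U_j\cap U_{j-1}^\perp$, with
$U_{-1}=\{0\}$. The Johnson--Sobolev weights are $\gamma_j=j(d-j+1)/d$. They
increase on $1\le j\le k$ and satisfy $\max(1,j/2)\le\gamma_j\le j$. Let
$\cQ_J$ be the space of functions of $S\cap J$, and let $\Pi_J$ be the
orthogonal projector onto it. For $s\ge0$ and $B>0$, define
\[
  \cF^s(B;J)=\Big\{f\in\cQ_J:\ \|P_0f\|^2+\sum_{j=1}^k\gamma_j^s\|P_jf\|^2\le B\Big\},
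  \qquad
  \cF^s(B;q)=\bigcup_{|J|=q}\cF^s(B;J).
\]
For $s=0$, the constraint is simply $\|f\|^2\le B$. The classes of
\citet{BiauA} are obtained by adding the condition $P_0f=0$.

Put $p_{q,D}=\sum_{j=1}^D\binom qj$, so that $p=p_{q,r}$. We use two facts from
\citet[Section~5 and the proof of Proposition~5.1]{BiauA}.
\begin{itemize}
\item[(B1)] If $|J|\le d-k$, each $P_j$ preserves $\cQ_J$, and
$U_D\cap\cQ_J$ is spanned by the $h_T$ with $T\subseteq J$ and $|T|\le D$. If
$|J|=q$ and $D\le r$, the centered functions in this space form a space of
dimension $p_{q,D}$.
\item[(B2)] For $|J|=q$ and $1\le D\le r$, the minimax risk over the centered
functions of $\cF^s(B;J)$ is at least
$c\min\{B/\gamma_D^s,\sigma^2p_{q,D}/n\}$. Over those of $\cF^s(B;q)$, it is at
least $c\min\{B,\sigma^2q\log(ed/q)/n\}$.
\end{itemize}
The constant in (B2) is universal, so the case $s=0$ follows by letting
$s\downarrow0$.

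\subsection{Cells and overlapping supports}

A \emph{$J$-cell} is a nonempty set $\{S:S\cap J=x\}$. We identify it with the
pattern $x\subseteq J$, so that $\nu(x)=\binom{d-|J|}{k-|x|}/N$. There are
$p+1$ cells when $|J|=q$. For $0\le D\le k$, let
\[
  \pi_D=\prod_{i=0}^{D-1}\frac{k-i}{d-i}\le2^{-D}
\]
be the probability that $S$ contains $D$ given items. Thus $\pi=\pi_r$. Every
$J$-cell satisfies
\begin{equation}\label{eq:mincell}
  \nu(x)\ge\pi_{\min(|J|,k)}.
\end{equation}
This is clear if $|J|\ge k$, since $\pi_k=1/N$. Otherwise it follows from
$k-|J|\le k-|x|\le d-k$ and the unimodality of the binomial coefficients.

Now let $q<k$, and consider two supports $J,J'$ of size $q$ with
$t=|J\setminus J'|\ge1$. We call the $(J\cap J')$-cells \emph{coarse cells}.
Within a coarse cell, a function in $\cQ_J$ depends only on
$X=S\cap(J\setminus J')$, and a function in $\cQ_{J'}$ depends only on
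$X'=S\cap(J'\setminus J)$. The cardinality constraint couples $X$ and $X'$,
but only weakly.

\begin{lemma}[Weak dependence]\label{lem:dependence}
Conditionally on any coarse cell, the following hold.
\begin{itemize}
\item[(i)] The correlation between a function of $X$ and a function of $X'$ is
at most $1/3$ in absolute value.
\item[(ii)] If the events $E$ and $E'$ are determined by $X$ and $X'$,
respectively, then $\P(E\cap E')\le\Gamma_t\P(E)\P(E')$, where
$\Gamma_t=\{1-t/(d-q)\}^{-t}\le(3/2)^t$.
\end{itemize}
\end{lemma}

For $1\le t\le q$, set
\[
  K_t=\log(\pi_{q-t}/\pi),\qquad \kappa_t=\pi_{q-t}H(\pi/\pi_{q-t}).
\]
The number $\kappa_t$ is the conditional entropy of the conjunction $h_J(S)$
given the coarse cell. We check in Section~\ref{supp:geometry} that
\begin{equation}\label{eq:kappa}
  K_t\ge t\log2,\qquad \pi K_t\le\kappa_t\le2\pi K_t,\qquad
  \kappa_t\ge\frac tqH(\pi).
\end{equation}

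\section{Support selection by validation}\label{sec:selection}

\subsection{The estimator}

Fix a default function $f_0$, equal to zero unless stated otherwise. For
$|J|=q$, the \emph{cell-mean estimator} $\widehat f_J$ equals the average
response on each observed $J$-cell and equals $\Pi_Jf_0$ on the other cells.

\begin{proposition}[Risk of cell means]\label{prop:cellmeans}
For every function $f$,
\[
  \E\|\widehat f_J-f\|^2\le
  2\|f-\Pi_Jf\|^2+\frac{4\sigma^2p}n+e^{-n\pi}\|f-f_0\|^2 .
\]
\end{proposition}

For an unknown support, we define $\widehat f$ as follows.
\begin{itemize}
\item If $q<k$, split the sample into three parts, the first and third of size
$\lfloor n/3\rfloor$. Compute the cell-mean estimator of every support on the
first part. Let $\widehat J$ minimize the sum of squared prediction errors on
the second part. Return the cell-mean estimator for $\widehat J$ computed on
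the third part.
\item If $q\ge k$, so that $\pi=1/N$ and $\ell=1$, compute a least-squares fit
over $\bigcup_{|J|=q}\cQ_J$. Keep its value at each subset sampled at least
$n/(2N)$ times, and use $f_0$ elsewhere.
\end{itemize}
The second case is elementary, so the next subsection assumes $q<k$.

\subsection{An entropy bound for wrong supports}

Let $f\in\cQ_J$. The error made by selecting $J'$ is at most
\[
  \Delta_{J'}=\|f-\Pi_{J\cap J'}f\|^2 .
\]
We must show that a candidate $g\in\cQ_{J'}$ is unlikely to have a validation
error much smaller than $\Delta_{J'}$. For $f=h_J$ and $g=0$, this happens with
probability at least $(1-\pi)^n$, which is too large for a union bound.
However, that failure has the same cause for every $J'$: a $J$-cell is
undersampled. We therefore condition on the $J$-cells of the observations. The
Laplace exponent of an observation in cell $x$ is then
\[
  \psi_x=-\log\E\big[e^{-\theta\{f(S)-g(S)\}^2}\,\big|\,S\cap J=x\big],
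  \qquad\theta>0.
\]

\begin{proposition}[Entropy bound]\label{prop:entropy}
For each $b\in(0,1)$, there are $\delta,c_b\in(0,1)$, depending only on $b$,
with the following property. Suppose that $q<k$ and that
\begin{equation}\label{eq:admissible}
  b=1/100\qquad\text{or}\qquad q^2\le c_b\,d .
\end{equation}
If $|J|=|J'|=q$ and $t=|J\setminus J'|\ge1$, then for all $f\in\cQ_J$,
$g\in\cQ_{J'}$, and $\theta>0$,
\[
  \sum_x\nu(x)\psi_x\ge\min\{b\kappa_t,\ \theta\delta^2\Delta_{J'}/9\}.
\]
\end{proposition}

Up to the factor $b$, it is thus at least as unlikely to imitate a given
response approximately as to imitate the conjunction exactly. The exponent
grows with $t$, which offsets the number of supports that miss $t$ items.

Near $k=d/2$, many cells can be empty at the sample sizes of interest. In that
case we condition only on the cells close to the large values of $f$. This
gives the following uniform comparison.

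\begin{proposition}[Validation detects missed items]\label{prop:isometry}
Suppose that $q<k$ and that \eqref{eq:admissible} holds. There are $c,C>0$,
depending only on $b$, such that the following holds if
$n\pi\ge C(1+\ell\log q/\log d)$. Fix $|J|=q$, $f\in\cQ_J$, and one function
$g_{J'}\in\cQ_{J'}$ for each $J'$ of size $q$. Outside an event of probability
at most
\begin{equation}\label{eq:failure}
  e^{-cn\pi}+\sum_{t=1}^q\binom qt\binom{d-q}t e^{-b^2n\kappa_t},
\end{equation}
one has
\[
  \Delta_{J'}\le C\|f-g_{J'}\|_n^2+\tau\|f\|^2\qquad\text{for all }J'.
\]
Here $\tau\le e^{-cn\pi}$ is deterministic, and $\tau=0$ unless
$\ell\ge\log d/\log4$.
\end{proposition}

\subsection{Oracle inequality}

\begin{theorem}[Oracle inequality without boundedness]\label{thm:oracle}
There are universal constants $c,C>0$ such that, if $k\le d/2$, $q\le d/4$,
and $n\pi\ge C\ell$, then every $f:\Sdk\to\mathbb R$ satisfies
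\begin{equation}\label{eq:oracle}
  \E\|\widehat f-f\|^2\le
  C\Big\{\min_{|J|=q}\|f-\Pi_Jf\|^2+\frac{\sigma^2(p+L)}n
  +e^{-cn\pi}\|f\|^2\Big\}.
\end{equation}
\end{theorem}

The last term is of the same form as in Proposition~\ref{prop:cellmeans}.
Above the threshold, the only further effect of an unknown support, apart from
constants, is the noise term $\sigma^2L/n$.

\section{Minimax risk and the sampling threshold}\label{sec:minimax}

\subsection{Nonasymptotic minimax bounds}

Interactions of order $D$ can be out of reach because there are too many of
them or because they are too rarely expressed. Accordingly, put
$M_D=\max\{p_{q,D},1/\pi_D\}$. For real $n>0$, the \emph{resolvable degree}
$D_n$ is the least $D\in\{1,\ldots,r\}$ with $M_D\ge2n$, and $D_n=r$ if there
is none. Define the noise scale and the design scale by
\[
  \mathfrak R_n=\max_{1\le D\le r}
  \min\Big\{\frac B{D^s},\frac{\sigma^2(p_{q,D}+L)}n\Big\},
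  \qquad
  \mathfrak D_n=
  \begin{cases}
    B\,D_n^{-s},&n\pi\le\ell,\\
    B\,r^{-s}e^{-n\pi},&n\pi>\ell.
  \end{cases}
\]

\begin{theorem}[Minimax risk of juntas]\label{thm:minimax}
For every $s\ge0$, there are $c,C>0$, depending only on $s$, such that the
following hold for all $k\le d/2$, $q\le d/4$, $n\ge1$, and $B,\sigma^2>0$.
\begin{itemize}
\item[(i)] \emph{Unknown support.} If $s=0$ or $n\ge(\log d)^2$, then
\begin{equation}\label{eq:minimax}
  c\{\mathfrak R_n+\mathfrak D_{Cn}\}
  \le R_n^\star(\cF^s(B;q))\le
  C\{\mathfrak R_n+\mathfrak D_{cn}\}.
\end{equation}
The lower bound holds for every $n$. Both bounds remain true for the subclass
of centered functions.
\item[(ii)] \emph{Known support.} For $|J|=q$ and every $n$, the same bounds
hold for $\cF^s(B;J)$, with $L$ replaced by $0$ and $\ell$ by $1$.
\end{itemize}
\end{theorem}

Take $s=0$ and negligible noise. If $q\ge k$, the threshold $\ell/\pi$ equals
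$N$. Sparsity then reduces the noise term, but the sample must still be as
large as the whole domain. If $q<k\le d^{1-\eta}$, the threshold has order
$\binom dq/\binom kq$, whether or not the support is known. If $k=d/2$ and
$q\le\sqrt d$, it has order $2^q$ for a known support and $2^q\log d$ for an
unknown one.

\begin{remark}
If $s>0$ and $n<(\log d)^2$, the inclusions
$\cF^0(B/r^s;q)\subseteq\cF^s(B;q)\subseteq\cF^0(B;q)$ give
\eqref{eq:minimax} with an extra factor $r^s$ in the upper bound. The condition
on $n$ is thus immaterial for bounded $r$. In part (ii), exact centering would
determine the value on the rarest cell from the other values. This is why we do
not claim the design lower bound for the centered class with a known support.
\end{remark}

\subsection{A sharp threshold}

The design scale jumps at $n\pi=\ell$. The next result shows that the risk
itself has such a jump, and locates it.

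\begin{theorem}[Sharp sampling threshold]\label{thm:sharp}
Let $d\to\infty$ with $k\le d/2$, $\log q=o(\log d)$, and
$\log(d/k)=o(\log d)$. Put $n_0=q\log d/H(\pi)$, and fix $\eta\in(0,1)$. Then
$n_0\pi\to\infty$, and the following hold.
\begin{itemize}
\item[(i)] If $n\le(1-\eta)n_0$, then, even without noise,
\[
  R_n^\star(\cF^0(B;q))\ge
  B\big[1-\min\{1/2,(k/d)^{\eta q/2}\}-o(1)\big].
\]
\item[(ii)] If $n\ge(1+\eta)n_0$, give the first and third parts of the sample
size $\lfloor\eta n/8\rfloor$. For all large $d$, the resulting estimator
satisfies \eqref{eq:oracle} for every $f$, with $c$ and $C$ depending only on
$\eta$.
\end{itemize}
\end{theorem}

Suppose in addition that $q\log(d/k)\to\infty$ and $\sigma^2(p+L)/n_0=o(B)$.
The minimax risk then falls from $(1-o(1))B$, the risk of the zero estimator,
to $o(B)$ as $n$ passes from $(1-\eta)n_0$ to $(1+\eta)n_0$.

\subsection{Other designs}

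\begin{proposition}[Sequential designs]\label{prop:sequential}
Suppose that each $S_i\in\Sdk$ may be chosen from the earlier observations,
possibly at random. If $n\pi\le1/8$, every estimator has risk at least
$B/(8r^s)$ at some centered $f\in\cF^s(B;q)$.
\end{proposition}

Hence no design on $\Sdk$ lowers the order of the sampling threshold by more
than the factor $\ell$. When $k\le d^{1-\eta}$, uniform sampling already has
the best possible threshold, up to a constant depending on $\eta$.

\section{Discussion}\label{sec:discussion}

The three requirements of the introduction combine in a simple way. Coverage
asks for $1/\pi$ observations, identification multiplies this number by $\ell$,
and noise adds $\sigma^2(p+L)/n$ to the risk. For $q<k$, validation followed by
refitting meets all three.

Several questions remain. We have not found the exact position of the threshold
when $q$ is a positive power of $d$, nor the exact dependence on $r$ when $s>0$
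and $n<(\log d)^2$. The search over supports has at most $n^{1/\eta}$
candidates when $q<k\le d^{1-\eta}$ and $n\pi\ge1$, but it is expensive on
balanced slices. Finally, a junta extends naturally to subsets of other sizes,
and $\pi$ grows quickly with $k$ once $k\ge q$. It would be useful to know
which training cardinality is best for prediction at a given one.

\clearpage
\appendix
\section*{Supplementary Material}

We repeatedly use Chernoff's bound: a binomial variable with mean $\mu$ is
smaller than $(1-\xi)\mu$ with probability at most $e^{-\xi^2\mu/2}$.

\section{Cell geometry and entropy proofs}

\subsection{Proofs of Lemma~\ref{lem:dependence} and of \eqref{eq:kappa}}
\label{supp:geometry}

Given a coarse cell, $S\setminus(J\cap J')$ is a uniform subset of some size
$k'$ in a set of $d'=d-q+t$ items.

(i) Given $(|X|,|X'|)$, the patterns $X$ and $X'$ are independent and uniform.
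Replacing the two functions by their conditional means given $|X|$ and $|X'|$
therefore preserves their covariance and does not increase their variances.
The pair $(|X|,|X'|)$ has the law of $(|S_0\cap T|,|S_0\cap T'|)$, where $S_0$
is a fixed $k'$-set and $(T,T')$ is a uniform pair of disjoint $t$-sets. Such a
pair is a uniform oriented edge of the Kneser graph. The adjacency eigenvalues
of that graph are $(-1)^j\binom{d'-t-j}{t-j}$ for $0\le j\le t$, where $j=0$
corresponds to the constants \citep{Lovasz}. After division by the degree,
those with $j\ge1$ have modulus at most $t/(d'-t)=t/(d-q)\le1/3$.

(ii) In terms of falling factorials, a value of $X$ of size $j$ has probability
$(k')_j(d'-k')_{t-j}/(d')_t$. Conditioning on $X'$ cannot increase the
numerator, and it replaces the denominator by $(d'-t)_t$. Finally,
$(d')_t/(d'-t)_t\le\Gamma_t$.

For \eqref{eq:kappa}, write $K_t=\sum_{i=q-t}^{q-1}\log\{(d-i)/(k-i)\}$. The
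terms are at least $\log2$ and increase with $i$. Hence $K_t\ge t\log2$ and
$K_t\ge(t/q)K_q$. Next, $\kappa_t=\pi K_t\,\omega(e^{-K_t})$, where
\[
  \omega(z)=\frac{H(z)}{z\log(1/z)}
  =1+\frac{-\log(1-z)}z\int_0^1z^u\,du .
\]
This function is increasing and takes values in $[1,2]$ on $(0,1/2]$. This
gives the two-sided bound on $\kappa_t$, and also
$\kappa_t\ge(t/q)\kappa_q=(t/q)H(\pi)$. \qed

\subsection{Proof of Proposition~\ref{prop:entropy}}

Let $Q$ be the law with density $\exp\{\psi_x-\theta(f-g)^2\}$ with respect to
$\nu$ on each $J$-cell $x$. It gives every $J$-cell the same mass as $\nu$, and
\begin{equation}\label{eq:tilt}
  \sum_x\nu(x)\psi_x=\KL(Q,\nu)+\theta\,\E_Q(f-g)^2 .
\end{equation}
We may assume that $\KL(Q,\nu)<b\kappa_t$. For a coarse cell $a$, let $\nu_a$
and $Q_a$ be the conditional laws, and put $I_a=\KL(Q_a,\nu_a)$. By the chain
rule,
\begin{equation}\label{eq:budget}
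  \nu(a)I_a<b\kappa_t .
\end{equation}

\emph{Step 1: events.}
Fix $a$. Let $E$ be determined by $X$, with $0<w=\nu_a(E)\le1/2$, and let $E'$
be determined by $X'$. We claim that
\begin{equation}\label{eq:expansion}
  Q_a(E\triangle E')\ge\delta w .
\end{equation}
Suppose not. Put $w_0=\pi/\nu(a)$ and $u=\nu_a(E'\mid E)$. By
\eqref{eq:mincell}, we have $w\ge w_0$ and $w_0\le e^{-K_t}$. Since $Q_a(E)=w$,
\begin{equation}\label{eq:split}
  I_a=w\KL\{Q_a(\cdot\mid E),\nu_a(\cdot\mid E)\}
  +(1-w)\KL\{Q_a(\cdot\mid E^c),\nu_a(\cdot\mid E^c)\}.
\end{equation}

First let $b=1/100$, and take $\delta=1/36$. By \eqref{eq:kappa} and
\eqref{eq:budget},
\begin{equation}\label{eq:small}
  I_a<w_0K_t/50 .
\end{equation}
Lemma~\ref{lem:dependence}(i) gives
\[
  \nu_a(E\triangle E')\ge\Var_{\nu_a}(\one_E-\one_{E'})
  \ge\tfrac89w(1-w)\ge\tfrac49w .
\]
Hence $Q_a(E\triangle E')\le\nu_a(E\triangle E')/16$. Since the divergence
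dominates the squared Hellinger distance,
\[
  I_a\ge\Big\{\sqrt{\nu_a(E\triangle E')}-\sqrt{Q_a(E\triangle E')}\Big\}^2
  \ge\tfrac9{16}\nu_a(E\triangle E')\ge w/4 .
\]
Together with \eqref{eq:small}, this gives $K_t>12$. It also gives
$\nu_a(E')\le w+\nu_a(E\triangle E')\le6I_a$. Since
$\Gamma_t\le(3/2)^t\le e^{3K_t/5}$, Lemma~\ref{lem:dependence}(ii) yields
\[
  u\le\Gamma_t\nu_a(E')\le\tfrac6{50}K_te^{-2K_t/5}\le e^{-K_t/5}.
\]
On the other hand, $Q_a(E'\mid E)\ge1-\delta$. By \eqref{eq:split} and data
processing,
\[
  I_a\ge w\{(1-\delta)\log(1/u)-\log2\}\ge w_0K_t/10,
\]
which contradicts \eqref{eq:small}.

For any other $b$, put $\beta=(1-b)/10$. Choose $c_b$ so that $q^2\le c_bd$
implies $\Gamma_t\le1+\beta$, and take $\delta=5\beta/\log(e/\beta)$. Let
$v=\nu_a(E'\mid E^c)$. If $u\ge v$, Lemma~\ref{lem:dependence}(ii) and
$w\le1/2$ give $u\le(1+\beta)(u+v)/2$. In all cases, therefore,
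$u\le e^{3\beta}v$. Apply the variational inequality
$\KL(Q',Q'')+\E_{Q'}\varphi\ge-\log\E_{Q''}e^{-\varphi}$ to both terms of
\eqref{eq:split}, with $\varphi=\log\{1/(\beta w)\}\one_{E\triangle E'}$. We
obtain
\begin{align*}
  I_a+\delta w\log\frac1{\beta w}
  &\ge-w\log(u+\beta w)-(1-w)\log(1-v+\beta w)\\
  &\ge-3\beta w-w\log(v+\beta w)-(1-w)\log(1-v+\beta w)\\
  &\ge H(w)-3\beta w-\log(1+2\beta w).
\end{align*}
The last step is Gibbs' inequality. Both $w$ and $w\log(1/w)$ are at most
$H(w)$, so $I_a\ge(1-10\beta)H(w)\ge bH(w_0)$. The map $z\mapsto zH(\pi/z)$ is
increasing, and $\nu(a)\ge\pi_{q-t}$. Hence $\nu(a)I_a\ge b\kappa_t$, which
contradicts \eqref{eq:budget}. This proves \eqref{eq:expansion}.

\emph{Step 2: functions.}
Let $\mu$ be a median of $f$ under $\nu_a$, and put $F=f-\mu$ and $G=g-\mu$.
For $z>0$, apply \eqref{eq:expansion} to the pair $\{F>z\},\{G>z\}$ and to the
pair $\{F<-z\},\{G<-z\}$. Integrating against $2z\,dz$ and adding gives
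\[
  \delta\,\E_{Q_a}F^2\le\E_{Q_a}\big|F|F|-G|G|\big|
  \le\E_{Q_a}\big[|F-G|\,(2|F|+|F-G|)\big].
\]
By the Cauchy--Schwarz inequality,
\[
  \E_{Q_a}(f-g)^2\ge(\sqrt{1+\delta}-1)^2\,\E_{Q_a}F^2
  \ge\frac{\delta^2}9\Var_{\nu_a}(f),
\]
because $f$ has the same law under $Q_a$ and $\nu_a$. Averaging over $a$ gives
$\E_Q(f-g)^2\ge\delta^2\Delta_{J'}/9$, and \eqref{eq:tilt} concludes the proof.
\qed

\subsection{Proof of Proposition~\ref{prop:isometry}}

Put $\lambda=n\pi$ and $\xi=(1-b)/3$, and assume $f\ne0$. We shall choose
$\tau$ and a family $\mathcal C$ of $J$-cells, neither depending on $J'$.
Partition $\Sdk$ into \emph{blocks}: the cells of $\mathcal C$, and the union
of the remaining cells if there are any. Let $\mathcal A$ be the event that
every block receives at least $1-\xi$ times its expected number of
observations.

Only supports $J'$ with $\Delta_{J'}>\tau\|f\|^2$ need to be considered. Fix
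one, and put $\theta=9\kappa_t/(\delta^2\Delta_{J'})$. On each coarse cell,
clip $g_{J'}$ to the interval between the minimum and the maximum of $f$ on
that cell. The resulting function $g$ lies in $\cQ_{J'}$ and satisfies
$|f-g|\le|f-g_{J'}|$. Define $\psi_x$ from this $g$. Given the blocks
containing the observations, on $\mathcal A$ the conditional expectation of
$\exp(-\theta n\|f-g\|_n^2)$ is at most $\exp\{-(1-\xi)n\Psi\}$, where
\[
  \Psi=\sum_{x\in\mathcal C}\nu(x)\psi_x
  +\sum_{x\notin\mathcal C}\nu(x)(1-e^{-\psi_x}).
\]
For the merged block, we used $1-z\le e^{-z}$. It suffices to arrange that
\begin{equation}\label{eq:goal}
  \P(\mathcal A^c)\le e^{-c\lambda}
  \qquad\text{and}\qquad
  \Psi\ge(1-\xi)b\kappa_t .
\end{equation}
Indeed, $(1-\xi)^2-\xi\ge b$, so Markov's inequality then gives
\[
  \P\big(\mathcal A,\ \|f-g\|_n^2\le\xi b\delta^2\Delta_{J'}/9\big)
  \le e^{-b^2n\kappa_t},
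\]
and a union bound over $J'$ yields \eqref{eq:failure}.

\emph{Case 1: $d-2k+q\ge d/8$.}
Take $\tau=0$, and let $\mathcal C$ contain all cells. The bound on $\Psi$
follows from Proposition~\ref{prop:entropy}. Consider a cell $x$ with
$j=\min(|x|,q-|x|)\ge1$. Since $k-q+j\le k-|x|\le d-k-j$,
\[
  \nu(x)\ge\frac1N\binom{d-q}{k-q+j}
  =\pi\prod_{i=1}^j\Big(1+\frac{d-2k+q-2i+1}{k-q+i}\Big).
\]
We have $2j\le q\le d-2k+q$. Hence all factors are at least one, and those with
$2i-1\le j$ are at least $9/8$. The first factor is
$\rho=(d-k)/(k-q+1)$, and $\rho\ge\log d/\ell$ because $z/2\ge\log z$. It
follows that $\nu(x)\ge\pi\rho j/16$. The assumption on $n$ gives
$\lambda\rho\ge C(1+\log q)$. For $C$ large enough, we conclude that
\[
  \P(\mathcal A^c)\le2e^{-\xi^2\lambda/2}
  +\sum_{j\ge1}2q^je^{-\xi^2\lambda\rho j/32}\le e^{-c\lambda}.
\]

\emph{Case 2: $d-2k+q<d/8$.}
Now $q<d/8$ and $k-2q>d/4$. Therefore $\ell\ge\log d/\log4$ and
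$\kappa_t\le2\pi t\log4\le3\pi t$. Take $\tau=e^{-\xi^2\lambda/8}$,
$\zeta=\xi/16$, and $R=\lceil384/\xi\rceil$. Call a cell \emph{heavy} if
\[
  f(x)^2>\frac{\zeta\delta^2\tau\|f\|^2}{27\pi q},
\]
and \emph{light} otherwise. A light cell satisfies $\theta f(x)^2\le\zeta$. By
\eqref{eq:mincell}, there are at most $27q/(\zeta\delta^2\tau)$ heavy cells.
Let $\mathcal C$ consist of the cells within Hamming distance $R$ of a heavy
cell. Since $\lambda\ge C(1+\log q/\log4)$, for $C$ large enough
\[
  \P(\mathcal A^c)\le
  \Big\{1+\frac{27q(q+1)^R}{\zeta\delta^2\tau}\Big\}e^{-\xi^2\lambda/2}
  \le e^{-\xi^2\lambda/8}.
\]

To bound $\Psi$, we may assume $\Psi\le\kappa_t$. We show that
$1-e^{-\psi_x}\le\xi$ for each $x\notin\mathcal C$. If $t\le R$, all $J$-cells
in the coarse cell of $x$ are light. Since $g$ was clipped,
$\psi_x\le4\zeta\le\xi$.

If $t>R$, consider the $\binom t2$ cells $y$ obtained from $x$ by changing the
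membership of two items of $J\setminus J'$. They are light. Write $\nu(x,v)$
for the probability that $S\cap J=x$ and $X'=v$. It equals
$\binom{d-q-t}i/N$ with $i=k-|x|-|v|$, and both $i$ and $d-q-t-i$ are at least
$k-2q>d/4$. Changing one item thus changes this probability by a factor of at
most $4$, so $\nu(x,v)\le16\nu(y,v)$. Moreover, $g$ takes the same value on the
patterns $(x,v)$ and $(y,v)$. The function $\phi(z)=1-e^{-\theta z^2}$
satisfies $\phi(z+z')\le2\phi(z)+2\theta z'^2$. Taking $z'=f(x)-f(y)$ and
summing over $v$, we get
\[
  \nu(x)(1-e^{-\psi_x})\le32\,\nu(y)(1-e^{-\psi_y})+8\zeta\,\nu(x).
\]
Now average over $y$. Since $\sum_y\nu(y)(1-e^{-\psi_y})\le\Psi\le3\pi t$ and
$\nu(x)\ge\pi$,
\[
  1-e^{-\psi_x}\le\frac{192}{t-1}+8\zeta\le\xi .
\]

For every $x\notin\mathcal C$, it follows that
$1-e^{-\psi_x}\ge\psi_xe^{-\psi_x}\ge(1-\xi)\psi_x$.
Proposition~\ref{prop:entropy} now gives \eqref{eq:goal}. \qed

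\section{Oracle inequality proofs}

\subsection{Proof of Proposition~\ref{prop:cellmeans}}

By Pythagoras, the loss is $\|f-\Pi_Jf\|^2+\|\widehat f_J-\Pi_Jf\|^2$. Given
that cell $x$ contains $n_x\ge1$ observations, its average response is unbiased
for $\Pi_Jf(x)$, with variance at most $\{\Var(f\mid x)+\sigma^2\}/n_x$. Also,
\[
  \E\big[\one_{\{n_x\ge1\}}/n_x\big]
  \le\min\{1,2\E(n_x+1)^{-1}\}\le\min\{1,2/(n\nu(x))\}.
\]
The observed cells therefore contribute at most
$\|f-\Pi_Jf\|^2+2\sigma^2(p+1)/n$. Each cell is empty with probability at most
$e^{-n\pi}$, so the empty cells contribute at most
$e^{-n\pi}\|\Pi_J(f-f_0)\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{supp:oracle}

We first recall a standard fact about least squares. Let $\widehat g$ be a
least-squares fit over a subset of a union of $M$ linear spaces, each of
dimension at most $m\ge1$. Let $g_0$ be a fixed element of that subset. Then
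\begin{equation}\label{eq:ls}
  \|\widehat g-f\|_n\le\|g_0-f\|_n+2Z,
  \qquad
  (\E Z^4)^{1/2}\le C\sigma^2(m+\log M)/n .
\end{equation}
Here $Z$ is the supremum of $n^{-1}\sum_i\varepsilon_ih(S_i)$ over all $h$ with
$\|h\|_n\le1$ that lie in the span of $g_0$ and one of the spaces. Comparing
residuals gives
$\|\widehat g-f\|_n^2\le\|g_0-f\|_n^2+2Z\|\widehat g-g_0\|_n$, which implies the
first inequality. A $1/2$-net of each empirical unit sphere gives
$\P(Z>2z)\le M5^{m+1}e^{-nz^2/(2\sigma^2)}$, which implies the second.

We allow a general default $f_0$ for later use. Let $J$ attain the minimum in
\eqref{eq:oracle}, and put
\[
  \mathcal T=\|f-\Pi_Jf\|^2+\sigma^2(p+L)/n+e^{-cn\pi}\|f-f_0\|^2 .
\]

\emph{The case $q\ge k$.}
Let $\widehat g$ be the least-squares fit. The subsets sampled at least
$n/(2N)$ times contribute at most $2\|\widehat g-f\|_n^2$ to the loss. A given
subset is sampled less often with probability at most $e^{-n\pi/8}$. By
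\eqref{eq:ls} with $g_0=\Pi_Jf$,
\begin{equation}\label{eq:largeq}
  \E\|\widehat f-f\|^2\le C\mathcal T .
\end{equation}

\emph{The case $q<k$.}
Let $n'$ be the size of the second part, and let $g_{J'}$ be the cell-mean
estimators from the first part. Conditionally on the first part, apply
Proposition~\ref{prop:isometry} to $\Pi_Jf$ on the second part, with
$b=1/100$. Denote by $\mathcal G$ the event on which its conclusion holds.

To bound $\P(\mathcal G^c)$, put $z=\max(t,k-q+1)$. The smallest term in the
sum for $K_t$ is at least $\log2$ and at least $\log\{3d/(8z)\}$. Hence
$\log(ed/z)\le4K_t/t$. For both possible values of $z$, we have
$\log(ed/t)\le\ell\log(ed/z)$. Therefore
\[
  \binom qt\binom{d-q}t\le(ed/t)^{2t}\le e^{8\ell K_t}.
\]
By \eqref{eq:kappa} and $n\pi\ge C\ell$, the sum in \eqref{eq:failure} is at
most $\sum_{t\ge1}2^{-b^2n'\pi t/2}$. Thus $\P(\mathcal G^c)\le e^{-cn\pi}$.

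On $\mathcal G$,
\[
  \|f-\Pi_{\widehat J}f\|^2
  \le2\|f-\Pi_Jf\|^2+2\Delta_{\widehat J}
  \le2\|f-\Pi_Jf\|^2+C\|\Pi_Jf-g_{\widehat J}\|_{n'}^2+2\tau\|f\|^2 .
\]
Apply \eqref{eq:ls} to the finite family $(g_{J'})$, with $g_0=g_J$, and then
use Proposition~\ref{prop:cellmeans}. This gives
\[
  \E\|g_{\widehat J}-f\|_{n'}^2\le2\E\|g_J-f\|^2+C\sigma^2L/n'\le C\mathcal T .
\]
Also, $\E\|f-\Pi_Jf\|_{n'}^2=\|f-\Pi_Jf\|^2$. The third part is independent of
$(\widehat J,\mathcal G)$, so a second application of
Proposition~\ref{prop:cellmeans} yields
\begin{equation}\label{eq:goodevent}
  \P(\mathcal G^c)\le e^{-cn\pi},\qquad
  \E\big[\one_{\mathcal G}\|\widehat f-f\|^2\big]
  \le C\{\mathcal T+\tau\|f\|^2\}.
\end{equation}
On $\mathcal G^c$, use the same proposition with
$\|f-\Pi_{\widehat J}f\|\le\|f\|$. Taking $f_0=0$ proves \eqref{eq:oracle}.
\qed

\section{Minimax proofs}

\subsection{Estimation of low-order interactions}

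\begin{lemma}\label{lem:leverage}
Let $|I|\le2q$ and $1\le D\le\min(q,k/8)$. Every $h\in U_D\cap\cQ_I$ satisfies
$\|h\|_\infty^2\le M_D^{16}\|h\|^2$.
\end{lemma}

\begin{proof}
By (B1), $h$ is a multilinear polynomial of degree at most $D$ in the
indicators of the items of $I$. Its discrete Taylor expansion at any pattern
$y\subseteq I$ gives
\[
  \|h\|_\infty\le\sum_{T\subseteq I,\ |T|\le D}\ \sum_{T'\subseteq T}
  |h(y\triangle T')| .
\]
This sum has at most $2^D(p_{q,D}+1)^2\le4M_D^3$ terms. Let
$j_0=\lfloor(|I|+1)(k+1)/(d+2)\rfloor$ be the mode of $|S\cap I|$. It has
probability at least $1/(2q+1)$ and lies within $1$ of $|I|k/d$. If
$|j-j_0|\le D$, both $k-j$ and $d-|I|-(k-j)$ are at least $k/4$. In this range,
changing one item changes the probability of a cell by a factor of at most
$4d/k$. Hence, for $y$ uniform among the patterns of size $j_0$,
\[
  \E\,h(y\triangle T')^2\le(2q+1)(4d/k)^D\|h\|^2\le3M_D^4\|h\|^2 .
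\]
We used $2^D\le(d/k)^D\le M_D$ and $q\le M_D$. Minkowski's inequality gives
$\|h\|_\infty^2\le48M_D^{10}\|h\|^2$, and $48\le M_D^6$.
\end{proof}

\begin{lemma}\label{lem:pilot}
Let $s>0$. If the support is unknown, assume $n\ge(\log d)^2/4$. In either
setting of Theorem~\ref{thm:minimax}, there is an estimator $\widetilde f$
such that, uniformly over the class,
\[
  \E\|\widetilde f-f\|^2\le C_s\{\mathfrak R_n+BD_n^{-s}\}.
\]
If $n\pi\ge1$, the same bound holds for $(\E\|\widetilde f-f\|^4)^{1/2}$.
\end{lemma}

\begin{proof}
Fix a large universal integer $A\ge64$ such that
$\max(2,z/A)^A\ge(ez)^{64}$ for all $z\ge1$. Whenever $AD\le r$, we have
\[
  \pi_{AD}\le\pi_D^A,\qquad p_{q,D}\le(eq/D)^D,\qquad
  M_{AD}\ge\max\{2,q/(AD)\}^{AD},
\]
and hence $M_D^{64}\le M_{AD}$. Put $D^*=\lfloor(D_n-1)/A\rfloor$. Let $D$ be
the largest integer in $\{1,\ldots,D^*\}$ with
$\sigma^2(p_{q,D}+L)/n\le B/D^s$, and let $D=0$ if there is none. Either
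$D=D^*$, so that $D+1\ge D_n/A$, or $B/(D+1)^s\le\mathfrak R_n$. In both cases,
\begin{equation}\label{eq:bias}
  B/(D+1)^s\le\mathfrak R_n+A^sBD_n^{-s}.
\end{equation}
If $D=0$, the estimator $\widetilde f=0$ therefore suffices.

Otherwise, let $\widetilde f$ be a least-squares fit over the functions of
squared norm at most $B$ in $\bigcup_{J'}(U_D\cap\cQ_{J'})$. The union is over
all supports of size $q$, or over $J'=J$ alone if the true support $J$ is
known. Let $f_D$ be the projection of $f$ onto $U_D$. By (B1), it is one of the
candidates, and $\|f-f_D\|^2\le2^sB/(D+1)^s$.

We have $M_D^{64}\le M_{AD}<2n$. Thus $\Lambda=M_D^{16}\le(2n)^{1/4}$,
$L\le2(2n)^{1/64}\sqrt n$, and $2n>2^A$. The matrix Chernoff inequality
\citep[Corollary~5.2]{Tropp} has the following consequence. On a space where
$\|h\|_\infty^2\le\Lambda\|h\|^2$, the bound $\|h\|^2\le2\|h\|_n^2$ holds for
all $h$, except with probability at most $\Lambda e^{-n/(8\Lambda)}$. By
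Lemma~\ref{lem:leverage}, this applies to each space $U_D\cap\cQ_{J\cup J'}$.
If $A$ is large enough, the total failure probability is at most
$e^L\Lambda e^{-n/(8\Lambda)}\le e^{-\sqrt n}$.

Off the failure event, \eqref{eq:ls} gives
\[
  \|\widetilde f-f\|\le\|f-f_D\|+2\sqrt2\,\{\|f-f_D\|_n+Z\},
  \qquad(\E Z^4)^{1/2}\le C\mathfrak R_n .
\]
On the failure event, the loss is at most $4B$. Since $2^{D_n-1}<2n$, we have
$e^{-\sqrt n/2}\le C_sD_n^{-s}$. Together with \eqref{eq:bias}, this proves the
first claim. For the second, $h=f-f_D$ lies in $\cQ_J$, so
$\|h\|_\infty^2\le\|h\|^2/\pi$. Hence
$\E\|h\|_n^4\le\{1+1/(n\pi)\}\|h\|^4\le2\|h\|^4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Write $\overline B=B/r^s$ and $V=\sigma^2(p+L)/n$. Then
$\min(\overline B,V)\le\mathfrak R_n\le V$.

\emph{Lower bound.}
Fact (B2) gives $R_n^\star\ge c\mathfrak R_n$. For the design scale, we use
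noiseless observations and prove three bounds.

(a) \emph{If $D\le r$ and $p_{q,D}\ge2n$, then $R_n^\star\ge B/(2D^s)$.}
This is the rank-deficiency argument of \citet{BiauA}. Draw $f$ uniformly from
the sphere of squared radius $B/D^s$ in the centered part of $U_D\cap\cQ_J$.
The functions of this space that vanish on the sample form a subspace of at
least half its dimension. The component of $f$ in that subspace has posterior
mean zero and expected squared norm at least $B/(2D^s)$.

(b) \emph{For every $1\le D\le r$,
$R_n^\star\ge\frac14BD^{-s}e^{-4n\pi_D}$.}
Two responses at squared distance at least $z$ that agree off a set of
probability $w\le2/3$ force a risk of at least
$z(1-w)^n/4\ge ze^{-2nw}/4$. For a known support, use $0$ and
$(BD^{-s}/\pi_D)^{1/2}h_T$, with $T\subseteq J$ and $|T|=D$. For an unknown
support, use two of the centered functions
\begin{equation}\label{eq:needle}
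  f_T=(BD^{-s}/\pi_D)^{1/2}(h_T-\pi_D),\qquad|T|=D .
\end{equation}
For $T\ne T'$, we have $\P(T'\subseteq S\mid T\subseteq S)\le1/2$. Hence $f_T$
and $f_{T'}$ differ on a set of probability $w\in[\pi_D,2\pi_D]$, and
$\|f_T-f_{T'}\|^2\ge BD^{-s}$. If $|T\setminus T'|=1$, then also
$w\le2k(d-k)/\{d(d-1)\}\le2/3$.

(c) \emph{If the support is unknown and $n\pi\le\ell/20$, then
$R_n^\star\ge\overline B/16$.}
In \eqref{eq:needle}, take $D=r$ and $T=T_0\cup\{i\}$. Here $T_0$ is a fixed
set of $r-1$ items, and $i$ is uniform among the $d-r+1\ge\max(4,\sqrt d)$
other items. The mutual information between $i$ and the data is at most the sum
of the conditional entropies of $Y_j$ given $S_j$. This sum equals
\[
  n\pi_{r-1}H(\pi/\pi_{r-1})\le2n\pi\log\frac d{k-r+1}\le\frac{\log d}{10}.
\]
By Fano's inequality, any guess of $i$ is wrong with probability at least
$1-1/5-1/2>1/4$. The separation of the functions $f_T$ gives the claim.

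If $M_{D_n}\ge2n$, then (a) or (b) gives
$R_n^\star\ge cBD_n^{-s}\ge c\mathfrak D_{20n}$. Otherwise, $D_{20n}=r$. If
$20n\pi>\ell$, use (b) with $D=r$. If $20n\pi\le\ell$, use (c) for an unknown
support, and (b) with $D=r$ for a known support. In every case,
$R_n^\star\ge c\mathfrak D_{20n}$. For an unknown support, only centered
functions were used.

\emph{Upper bound.}
For $s=0$, take the better of the zero estimator and the estimator of
Theorem~\ref{thm:oracle}, or of Proposition~\ref{prop:cellmeans} if the support
is known. Now let $s>0$, and let $c_s$ be a small constant that will serve as
$c$ in \eqref{eq:minimax}. If $c_sn\pi\le\ell$, Lemma~\ref{lem:pilot} suffices,
since $BD_n^{-s}\le\mathfrak D_{c_sn}$.

Suppose that $c_sn\pi>\ell$. By \eqref{eq:mincell}, $M_r=1/\pi$, so
$D_n=D_{\lfloor n/2\rfloor}=r$. If $V\ge\overline B$, then
$\mathfrak R_n\ge\overline B$, and Lemma~\ref{lem:pilot} again suffices.
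Otherwise $\mathfrak R_n=V$, and it remains to achieve a risk of at most
\begin{equation}\label{eq:target}
  C_s\{V+\overline Be^{-cn\pi}\}
\end{equation}
with a universal $c$. On half of the sample, Lemma~\ref{lem:pilot} provides an
estimator $f_0$ with $\E\|f_0-f\|^4\le C_s\overline B^2$. Use it as the default
function on the other half. Proposition~\ref{prop:cellmeans} gives
\eqref{eq:target} for a known support, and \eqref{eq:largeq} gives it for an
unknown support with $q\ge k$.

For an unknown support with $q<k$, use \eqref{eq:goodevent}. If $\tau\ne0$,
then $n\pi\ge\log d/(c_s\log4)$, and so $r^s\le\tau^{-1/2}$ once $c_s$ is small
enough. Thus, for a universal $c_1>0$,
\[
  \P(\mathcal G^c)\le e^{-2c_1n\pi},\qquad
  \E\big[\one_{\mathcal G}\|\widehat f-f\|^2\big]
  \le C_s\{V+\overline Be^{-c_1n\pi}\}.
\]
Let $\overline f$ be the projection of $\widehat f$ onto the ball with center
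$f_0$ and squared radius $\varrho^2=\overline Be^{c_1n\pi}$. Projection onto a
ball is a contraction, so
\[
  \|\overline f-f\|\le\min\{\|\widehat f-f\|,2\varrho\}
  +(\|f-f_0\|-\varrho)_+ .
\]
Finally, $\varrho^2\P(\mathcal G^c)\le\overline Be^{-c_1n\pi}$, and
\[
  \E(\|f-f_0\|-\varrho)_+^2\le\varrho^{-2}\E\|f-f_0\|^4
  \le C_s\overline Be^{-c_1n\pi}.
\]
Hence $\overline f$ achieves \eqref{eq:target}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

The assumptions imply that $q=o(k)$, $q^2=o(d)$, and $\ell\to\infty$. By
\eqref{eq:kappa},
\[
  H(\pi)\le2\pi K_q\le2\pi q\log\{d/(k-q+1)\},
\]
so $n_0\pi\ge\ell/2\to\infty$.

\emph{Lower bound.}
By scaling and monotonicity, we may take $B=1$ and
$n=\lfloor(1-\eta)n_0\rfloor$. Draw $J$ uniformly, and observe
$f_J=(h_J-\pi)/\sqrt{\pi(1-\pi)}$ without noise. Given the data, let $J'$ be an
independent draw from the posterior law of $J$. The Bayes risk equals
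$1-\E\langle f_J,f_{J'}\rangle$. For any two fixed supports,
\begin{equation}\label{eq:overlap}
  \langle f_J,f_{J'}\rangle\le\P(J'\subseteq S\mid J\subseteq S)
  \le(k/d)^{|J\setminus J'|}.
\end{equation}
Since $n\pi\to\infty$, the binary vector $(h_J(S_i))_{i\le n}$ has at most
$(1+\eta/4)n\pi$ ones with probability $1-o(1)$. By the entropy bound for
binomial sums and the concavity of $H$, the number of such vectors is at most
\[
  e^{(1+\eta/4)nH(\pi)}\le d^{(1-3\eta/4)q}.
\]
Fix the design and the auxiliary randomness used to draw $J'$; both are
independent of $J$. Each vector then determines $J'$, and at most
$2^qd^{\eta q/2}$ supports $J$ satisfy $|J\setminus J'|\le\eta q/2$. Since
$\binom dq\ge(d/q)^q$,
\[
  \P(|J\setminus J'|\le\eta q/2)\le o(1)+(2qd^{-\eta/4})^q=o(1).
\]
Off this event, \eqref{eq:overlap} is at most $\min\{1/2,(k/d)^{\eta q/2}\}$.
This proves (i).

\emph{Upper bound.}
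The second part of the sample has size $n'\ge(1-\eta/4)n\ge(1+\eta/2)n_0$.
Choose $b\in(0,1)$ with $b^2(1+\eta/2)=1+\eta/4$. For large $d$, condition
\eqref{eq:admissible} holds. So does the sample-size condition of
Proposition~\ref{prop:isometry}, because $n'\pi\ge\ell/2\to\infty$ and
$\log q=o(\log d)$. Put $z=b^2n'H(\pi)/q$. Then
\[
  z\ge(1+\eta/4)\log d
  \qquad\text{and}\qquad
  z\ge b^2n'\pi\log2 .
\]
For large $d$, we have $\log(qd)\le(1+\eta/8)\log d\le(1-\eta/10)z$. By the
last inequality in \eqref{eq:kappa}, the sum in \eqref{eq:failure} is at most
\[
  \sum_{t\ge1}(qd)^te^{-tz}\le\sum_{t\ge1}e^{-\eta tz/10}
  \le e^{-c_\eta n\pi}.
\]
All three parts of the sample have size at least $\eta n/16$ for large $d$. The
rest of the argument in Section~\ref{supp:oracle} therefore applies unchanged,
with constants depending on $\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:sequential}}

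Use the functions \eqref{eq:needle} with $D=r$ and no noise. Let $T$ and $T'$
be independent uniform $r$-sets. Fix the internal randomness of the procedure,
and run it with every response equal to $-(\pi B/r^s)^{1/2}$. Each of the $n$
subsets that it queries contains $T$ with probability $\pi$, and likewise for
$T'$. With probability at least $1-2n\pi-1/4\ge1/2$, the sets $T$ and $T'$ are
distinct and no query contains either of them. The procedure then returns the
same estimate under $f_T$ and $f_{T'}$, and the two losses have average at
least $B/(4r^s)$. The risk averaged over $T$ is therefore at least $B/(8r^s)$.
\qed

\end{document}
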